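# Trial Trades: A Short Proof of Convergence in Risk Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Frongillo and Reid (2014) gave an $O(1/t)$ convergence rate for networks of risk-minimizing traders, deriving it from a bound for randomized coordinate descent on overlapping subspaces. We prove both rates from one observation: the step actually taken does at least as well as a random trial step whose mean points at the optimum. Averaging this comparison gives a linear inequality, which telescopes. The descent bound is recovered in full, with $t+1$ in place of $t$. The trading rate needs only a local form of the smoothness used in the original proof. That proof deduces smoothness from the risk axioms, but we show that the deduction fails and that the rate is false without it. We also give the rate that does follow from the axioms alone.

## 1 Introduction

Agents exposed to the same uncertain event can often lower their total risk by exchanging contracts. When only small groups can meet, risk has to pass through intermediaries, and it is natural to ask how long this takes. Frongillo and Reid (2014), henceforth FR, study a model in which one randomly chosen group trades optimally in each round. Their main result comes in two forms. Their Theorem 4 bounds the expected error of randomized coordinate descent by $2\mathcal R^2/t$. Their Theorem 5 concludes that in a connected network the expected remaining gain from trade is $O(1/t)$.

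FR follow the analysis of Nesterov (2012), Richtárik and Takáč (2014), and Necoara, Nesterov, and Glineur (2015). They compute the gain of a gradient step, express its mean as a squared seminorm, and relate that seminorm to the error by duality. Jensen's inequality then gives a quadratic recursion, which is solved by passing to reciprocals. Frongillo and Reid (2015) present this analysis with orthogonal projections, and Yang et al. (2026) extend it to general error bounds. A second route, due to Jiang, Park, and Xu (2025), decomposes the error among the subspaces, as in Tai and Xu (2002). It passes through a parallel method and an additive Schwarz lemma, and also ends with Jensen's inequality and a nonlinear recursion.

This note makes two contributions. The first is a proof of both rates that needs no formula for the gain of a step, no dual-norm inequality, no Jensen step, and no nonlinear recursion. It treats trading directly, without an auxiliary algorithm.

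The second is a correction. FR's proof of Theorem 5 uses Lipschitz gradients, which it obtains by asserting that a strictly convex function on a compact set is strongly convex. This is false, as $u^4$ on $[-1,1]$ shows. We exhibit three agents who satisfy all of FR's axioms and whose surplus is $\Omega(t^{-1/2})$. Some smoothness must therefore be assumed, and we assume less than their argument uses.

## 2 Setting

We use FR's model. The set $\Omega$ of outcomes is finite. A *position* $r\in\mathbb R^k$ pays $\langle r,\phi(\omega)\rangle$ in outcome $\omega$. The coordinates of $\phi:\Omega\to\mathbb R^k$ are linearly independent, so only the zero position always pays zero. Some position $e$, called *cash*, always pays $1$. Let $\Pi=\operatorname{conv}\phi(\Omega)$.

A *risk measure* is a convex function $\rho:\mathbb R^k\to\mathbb R$ with $\rho(0)=0$ and the following properties.

- *Monotonicity:* if $r'$ pays at least as much as $r$ in every outcome, then $\rho(r')\le\rho(r)$.
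- *Cash invariance:* $\rho(r+ce)=\rho(r)-c$ for all $c\in\mathbb R$.
- *Expressiveness:* $\rho$ is differentiable, and the range of $-\nabla\rho$ has closure $\Pi$.
- *Strict risk aversion:* $\rho$ is strictly convex on every line not parallel to $e$.

FR omit the minus sign in expressiveness. It is forced, since $\langle\nabla\rho,e\rangle=-1$ while $\langle\pi,e\rangle=1$ on $\Pi$.

## 3 Trade Dynamics

Agents $j=1,\dots,N$ have risk measures $\rho_j$. An *allocation* is a vector $r=(r_1,\dots,r_N)$ of positions, and its total risk is $F(r)=\sum_j\rho_j(r_j)$. We write $r^0$ for the initial allocation. Given groups $S_1,\dots,S_m$ of agents, let

$$V=\Big\{h\in(\mathbb R^k)^N:\sum_j h_j=0\Big\},\qquad V_i=\{h\in V: h_j=0\text{ for }j\notin S_i\}.$$

These are the exchanges available to the whole market and to group $i$. The *surplus* of $r\in r^0+V$ is $\Phi(r)=F(r)-\inf_{r^0+V}F$.

**Definition 1.** Fix a distribution $p$ on the groups with full support. In each round, a *trade dynamic* draws $i\sim p$ independently of the past and moves to a minimizer $r^{t+1}$ of $F$ on $r^t+V_i$. It is *connected* if the groups form a connected hypergraph on the agents.

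This restates FR's Definitions 1–4. The choice of minimizer, which determines how a group shares its gain, is arbitrary.

## 4 Rates via Trial Steps

Before the index is drawn, we propose one step for each possible draw, arranged so that the mean proposal leads to the optimum. We then compare the actual step with a fraction $\theta$ of the proposal.

The ingredients have precedents. Splitting the vector to the optimum among subspaces is the stable decomposition idea; see Jiang, Park, and Xu (2025, Lemma 3.3). Hanzely et al. (2020, Lemma 5.7) compare a random subspace step with a test point, and sum the resulting inequalities, to analyze a cubic Newton method. The choice $\theta=2/(t+2)$ comes from the analysis of Frank–Wolfe methods (Jaggi 2013; Lacoste-Julien et al. 2013). What we add is a choice of proposals that handles arbitrary subspaces and probabilities and yields FR's constant immediately.

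**Lemma 1.** *Let $F$ be convex and differentiable, and fix a point $x^*$ and constants $C,L_1,\dots,L_m\ge0$. Let $x^0,x^1,\dots$ be driven by independent draws $i\sim p$. Suppose that before each draw there are vectors $h_1,\dots,h_m$ with*

$$\sum_i p_ih_i=x^*-x^t,\qquad \sum_i p_iL_i\|h_i\|^2\le C,\tag{1}$$

*such that, if $i$ is drawn, then for all $\theta\in[0,1]$,*

$$F(x^{t+1})\le F(x^t)+\theta\langle\nabla F(x^t),h_i\rangle+\tfrac12\theta^2L_i\|h_i\|^2.\tag{2}$$

*Then $\Delta_t:=\mathbb E[F(x^t)]-F(x^*)\le 2C/(t+1)$ for all $t\ge1$.*

*Proof.* Average (2) over $i$ using (1). Convexity gives $\langle\nabla F(x^t),x^*-x^t\rangle\le F(x^*)-F(x^t)$, so after taking expectations,

$$\Delta_{t+1}\le(1-\theta)\Delta_t+\tfrac12C\theta^2.\tag{3}$$

Set $\theta=2/(t+2)$ and multiply by $(t+1)(t+2)$ to get

$$(t+1)(t+2)\Delta_{t+1}\le t(t+1)\Delta_t+2C.\tag{4}$$

Summing from round $0$ gives $t(t+1)\Delta_t\le2Ct$. ∎

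### Randomized coordinate descent

In this subsection $F:\mathbb R^n\to\mathbb R$ is any differentiable convex function. The $V_i\subseteq\mathbb R^n$ are arbitrary subspaces, with orthogonal projections $P_i$. In FR's notation, $V_i=\operatorname{im}A_i$ and $P_i=A_iA_i^+$. Assume there are constants $L_i>0$ with

$$F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\tfrac12L_i\|h\|^2\qquad(x\in\mathbb R^n,\ h\in V_i).\tag{5}$$

The algorithm draws $i\sim p$ and sets $x^{t+1}=x^t-P_i\nabla F(x^t)/L_i$. We discard indices with $p_i=0$.

Put $A=\sum_i(p_i/L_i)P_i$. This is a sum of positive semidefinite matrices with images $V_i$, so $\operatorname{im}A=\sum_iV_i$. Let $x^*$ minimize $F$ on $x^0+\operatorname{im}A$, and define

$$\mathcal R^2=\sup\big\{\langle A^+(x^*-x),x^*-x\rangle:\ x\in x^0+\operatorname{im}A,\ F(x)\le F(x^0)\big\},$$

where $A^+$ is the pseudoinverse. FR also maximize over the minimizer $x^*$, so their constant is at least ours.

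**Theorem 1** (FR, Theorem 4). *For all $t\ge1$,*

$$\mathbb E[F(x^t)]-F(x^*)\le\frac{2\mathcal R^2}{t+1}.$$

*Proof.* For $h\in V_i$, the right side of (5) equals $\frac12L_i\|h+P_i\nabla F(x)/L_i\|^2$ plus a constant, so the algorithm's step minimizes it. Hence (2) holds for every $h_i\in V_i$. Taking $h_i=0$ shows that $F(x^t)\le F(x^0)$ throughout.

Since $x^*-x^t\in\operatorname{im}A$, the vector $y=A^+(x^*-x^t)$ satisfies $Ay=x^*-x^t$. Propose $h_i=P_iy/L_i$. Then

$$\sum_ip_ih_i=Ay=x^*-x^t,\qquad\sum_ip_iL_i\|h_i\|^2=\langle y,Ay\rangle\le\mathcal R^2,$$

and Lemma 1 applies. ∎

### Application to trade dynamics

We return to the total risk $F$. Its sublevel sets in $r^0+V$ are unbounded, contrary to a remark of FR, because cash transfers between agents leave $F$ unchanged. We first remove these transfers.

Call a position *balanced* if its payoffs average to zero over $\Omega$. For $r\in r^0+V$, let $c_j$ be the average payoff of $r_j-r_j^0$, and put $\bar r_j=r_j-c_je$. The $c_j$ sum to zero, so $F(\bar r+h)=F(r+h)$ for every $h$. If $F(r)\le F(r^0)$, then $\bar r$ lies in

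$$K=\{x\in r^0+V:\ F(x)\le F(r^0),\ \text{each }x_j-r^0_j\text{ is balanced}\}.$$

**Lemma 2.** *The set $K$ is compact.*

*Proof.* It is closed and convex and contains $r^0$. If it were unbounded, it would contain a ray $\{r^0+su:s\ge0\}$ with $u\ne0$ and every $u_j$ balanced. A nonzero balanced $u_j$ has $\langle u_j,\phi(\omega)\rangle<0$ for some $\omega$. By expressiveness, $\langle\nabla\rho_j(z),u_j\rangle>0$ for some $z$. The tangent plane at $z$ then forces $\rho_j(r_j^0+su_j)\to\infty$. Terms with $u_j=0$ are constant, so $F\to\infty$ along the ray, a contradiction. ∎

**Theorem 2** (FR, Theorem 5, with smoothness made explicit). *If every $\nabla\rho_j$ is locally Lipschitz, then every connected trade dynamic satisfies $\mathbb E[\Phi(r^t)]=O(1/t)$.*

*Proof.* Trading never increases $F$, so $x^t:=\bar r^t$ lies in $K$. Let $x^*$ minimize $F$ on $K$, and hence on $r^0+V$. Then $\Phi(r^t)=F(x^t)-F(x^*)$.

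By connectedness, a transfer between any two agents can be relayed along a chain of groups, so $V=\sum_iV_i$. Decomposing a basis of $V$ gives linear maps $T_i:V\to V_i$ with $\sum_ip_iT_i=\mathrm{id}$. Propose $h_i=T_i(x^*-x^t)$. By Lemma 2, $\|h_i\|\le B$ for a fixed constant $B$.

The chosen group trades optimally, so it does at least as well as the trial trade $\theta h_i$:

$$F(x^{t+1})=F(r^{t+1})\le F(r^t+\theta h_i)=F(x^t+\theta h_i).\tag{6}$$

Let $K'$ be the compact convex set of points within distance $B$ of $K$, and let $L$ be a Lipschitz constant for $\nabla F$ on $K'$. Then (6) implies (2) with $L_i=L$. Lemma 1 gives $\mathbb E[\Phi(r^t)]\le2LB^2/(t+1)$. ∎

This completes the proof of both rates.

### The role of smoothness

The same comparison gives a rate under the axioms of Section 2 alone. With $B$ and $K'$ as above, let

$$w(\delta)=\max\{\|\nabla F(x)-\nabla F(x')\|:\ x,x'\in K',\ \|x-x'\|\le\delta\}.$$

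A differentiable convex function on $\mathbb R^n$ has a continuous gradient (Rockafellar 1970, Corollary 25.5.1), so $w(\delta)\to0$ as $\delta\to0$. We treat $F$ as smooth up to a small error, a device taken from Devolder, Glineur, and Nesterov (2014).

**Theorem 3.** *Every connected trade dynamic satisfies $\mathbb E[\Phi(r^t)]\le(B+4B^2)\,w(1/t)$ for all $t\ge1$.*

*Proof.* Fix a horizon $\tau\ge1$ and put $\eta=w(1/\tau)$. Subdividing a segment shows that $w(\ell)\le(1+\ell\tau)\eta$. Hence

$$F(x^t+\theta h_i)-F(x^t)-\theta\langle\nabla F(x^t),h_i\rangle\le\theta B\,w(\theta B)\le\theta B\eta+\theta^2B^2\tau\eta.$$

Combine this with (6) and average as in Lemma 1. The sequence $\Delta_t-B\eta$ then satisfies (3) with $C=2B^2\tau\eta$. Summing (4) for this sequence gives $\Delta_\tau-B\eta\le4B^2\eta$. ∎

In particular, locally $\beta$-Hölder gradients give the rate $O(t^{-\beta})$, in agreement with Jiang, Park, and Xu (2025, Theorem 3.5). The next result shows that this loss is real. Its proof is in Appendix A.

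**Theorem 4.** *Let $0<\beta\le1$ and $q\ge2$. There is a connected trade dynamic on three agents whose risk measures satisfy all the axioms of Section 2 and have locally $\beta$-Hölder gradients, such that, for some $\kappa>0$ and every sequence of draws,*

$$\Phi(r^t)\ge\kappa\,(t+1)^{-(\beta q+1)/(q-1)}.$$

For $\beta=1/5$ and $q=5$ the lower bound is $\kappa/\sqrt{t+1}$, so FR's Theorem 5 is false as literally stated. Letting $q\to\infty$ shows that the exponent $\beta$ cannot be improved in general. This includes the exponent $1$ in Theorem 2.

## 5 Application to Prediction Markets

FR model the market of Hu and Storkey (2014) as a star, in which each group consists of the market maker and one trader. Trial trades can be evaluated one agent at a time, and doing so shows that only intermediaries need to be smooth.

**Theorem 5.** *The conclusion of Theorem 2 holds if $\nabla\rho_j$ is locally Lipschitz for every agent $j$ who belongs to at least two groups.*

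*Proof.* Keep the proposals from Theorem 2. Write $x=x^t$, let $h_{i,j}$ be agent $j$'s part of $h_i$, and let $0\le\theta\le\min_ip_i$. If $\nabla\rho_j$ is locally Lipschitz, the quadratic upper bound and convexity give a constant $C_j$ with

$$\sum_ip_i\,\rho_j(x_j+\theta h_{i,j})\le(1-\theta)\rho_j(x_j)+\theta\rho_j(x_j^*)+\tfrac12C_j\theta^2.$$

If $j$ belongs only to $S_l$, the left side equals

$$(1-p_l)\rho_j(x_j)+p_l\,\rho_j\big(x_j+\tfrac{\theta}{p_l}(x_j^*-x_j)\big),$$

and convexity alone gives the same bound with $C_j=0$. Summing over $j$ and using (6) yields (3) with $C=\sum_jC_j$. Thus (4) holds for $t\ge t_0:=\lceil2/\min_ip_i\rceil$. Summing from $t_0$ gives $t(t+1)\Delta_t=O(t)$. ∎

So if the market maker's cost function is smooth, FR's rate holds with no further assumption on the traders. For the star, this parallels the treatment of separable nonsmooth terms by Richtárik and Takáč (2014). The condition on the market maker cannot be dropped, since the $t^{-1/2}$ example above is a star with two smooth leaves.

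## 6 Conclusions

Both convergence rates follow from comparing each step with a trial step that is correct on average. In a trade network, connectedness supplies the trial trades and expressiveness keeps them bounded. Rates with a better exponent need further assumptions, such as the curvature conditions under which Dudík et al. (2017) obtain local linear convergence. It would be interesting to know which networks have enough alternative routes to retain the $O(1/t)$ rate when some intermediaries are not smooth.

## References

Devolder, O.; Glineur, F.; and Nesterov, Y. 2014. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming* 146.

Dudík, M.; Lahaie, S.; Rogers, R.; and Vaughan, J. W. 2017. A decomposition of forecast error in prediction markets. arXiv:1702.07810.

Frongillo, R., and Reid, M. D. 2014. Risk dynamics in trade networks. arXiv:1410.0413.

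Frongillo, R., and Reid, M. D. 2015. Convergence analysis of prediction markets via randomized subspace descent. In *NIPS 28*, 3034–3042.

Hanzely, F.; Doikov, N.; Richtárik, P.; and Nesterov, Y. 2020. Stochastic subspace cubic Newton method. arXiv:2002.09526.

Hu, J., and Storkey, A. 2014. Multi-period trading prediction markets with connections to machine learning. In *ICML*.

Jaggi, M. 2013. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*.

Jiang, B.; Park, J.; and Xu, J. 2025. Randomized subspace correction methods for convex optimization. arXiv:2507.01415.

Lacoste-Julien, S.; Jaggi, M.; Schmidt, M.; and Pletscher, P. 2013. Block-coordinate Frank–Wolfe optimization for structural SVMs. In *ICML*.

Necoara, I.; Nesterov, Y.; and Glineur, F. 2015. Random block coordinate descent methods for linearly constrained optimization over networks. arXiv:1504.06340.

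Nesterov, Y. 2012. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization* 22(2):341–362.

Richtárik, P., and Takáč, M. 2014. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming* 144:1–38.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Tai, X.-C., and Xu, J. 2002. Global and uniform convergence of subspace correction methods for some convex optimization problems. *Mathematics of Computation* 71.

Yang, Z.; Jiang, L.; Liu, T.; and Yue, M.-C. 2026. An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438.

## Appendix A: Proof of Theorem 4

Two agents with opposite exposures will be separated by an intermediary who accepts very little risk at a time.

*Proof.* Take two outcomes, with payoff vectors $(1,1)$ and $(1,-1)$. A position $(c,u)$ then pays $c\pm u$, and $\Pi=\{1\}\times[-1,1]$. For $a>0$ define

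$$g_a(u)=\int_0^{|u|}\tanh(s^a)\,ds,\qquad\rho^{(a)}(c,u)=-c+g_a(u).$$

Normalization and cash invariance are immediate. The derivative $g_a'(u)=\operatorname{sgn}(u)\tanh(|u|^a)$ is continuous and strictly increasing, with range $(-1,1)$. This gives convexity, strict risk aversion and expressiveness, and $|g_a'|<1$ gives monotonicity. For $a\ge\beta$ the gradient is locally $\beta$-Hölder.

Give agents 1 and 3 the risk $\rho^{(\beta q)}$, and give agent 2 the risk $\rho^{(\beta)}$. The groups are $\{1,2\}$ and $\{2,3\}$. Start with no cash and $(u_1,u_2,u_3)=(\frac14,0,-\frac14)$.

Primes will denote values after a trade between agent $j\in\{1,3\}$ and agent 2. An optimal trade exists because each $g_a$ is coercive. It preserves $u_j+u_2$ and equates the two agents' derivatives, so

$$u_2'=\operatorname{sgn}(u_j')\,|u_j'|^q.$$

Let $M=\max(|u_1|,|u_3|)$. We claim that $0<M\le\frac14$ and $|u_2|\le M^q$ at all times. This holds initially. If it holds before a trade, then

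$$|u_j'|+|u_j'|^q=|u_j+u_2|\le M+M^q.$$

Hence $|u_j'|\le M$, so $M'\le M$ and $|u_2'|\le(M')^q$. Moreover $|u_j'-u_j|=|u_2'-u_2|\le2M^q$, which gives

$$M'\ge M-2M^q\ge M/2>0.$$

This proves the claim.

By the mean value theorem,

$$(M')^{1-q}-M^{1-q}\le(q-1)(M/2)^{-q}\cdot2M^q=(q-1)2^{q+1}.$$

After $t$ trades we therefore have $M_t\ge\kappa_0(t+1)^{-1/(q-1)}$, where $\kappa_0>0$ depends only on $q$.

The aggregate position is zero, so the least total risk is $0$. Since $\tanh s\ge s/2$ on $[0,1]$,

$$\Phi(r^t)\ge g_{\beta q}(M_t)\ge\frac{M_t^{\beta q+1}}{2(\beta q+1)}\ge\kappa\,(t+1)^{-(\beta q+1)/(q-1)}.$$

∎
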